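\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\newenvironment{proof}{\par\addvspace{\medskipamount}\noindent{\it Proof}.}{\qed}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Constrained BSDEs and singular stochastic control\\ with measurable rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
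A theorem of Bouchard, Cheridito and Hu identifies the value of a path-dependent problem of regular and singular control with upper semicontinuous rewards with the minimal supersolution of a constrained BSDE. We show that this identity can fail, and we characterize when it holds. The dynamics are Lipschitz, the singular controls are continuous, and the controls act in the range of an uncontrolled volatility. For arbitrary Borel rewards with a polynomial lower bound, the BSDE gives the smallest value that can be obtained by forbidding a null set to the controller. This holds for weak controls, and for strong controls if the rewards are lower semicontinuous in the regular control. Nothing has to be forbidden if the rewards are jointly lower semicontinuous and the singular coefficient is continuous in time. If, in addition, the terminal reward is Lipschitz, the coefficients have linear growth and the state can be pushed in an open cone of directions at bounded cost, then bounded Borel functions of the current state may be added to the running and terminal rewards. The full value is then given by the BSDE with an explicit face-lift. The face-lift is superfluous in all such problems exactly if the added terminal function nowhere exceeds its essential upper limit.
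\end{abstract}

\noindent
{\bf Keywords}: singular stochastic control, constrained BSDE, minimal supersolution, Lavrentiev phenomenon, face-lift.\\[1mm]
{\bf Mathematics Subject Classification}: 93E20, 60H10.

\section{Introduction}

This paper is about control problems in which a diffusion is steered by a regular control, which enters the drift, and by a singular control, whose accumulated effect only has to be of finite variation. Problems of the second kind originate in \cite{BC67}. Their Markovian theory leads to PDEs with gradient constraints; see \cite{FS}. The probabilistic counterparts of these PDEs are BSDEs with a constraint on $Z$, which have been studied in \cite{CKS,Peng,BPT,BEM}, among others.

Bouchard, Cheridito and Hu \cite{BCH} used such BSDEs to describe path-dependent problems\footnote{Elie, Moreau and Possama\"i \cite{EMP} obtained a related representation through path-dependent PDEs. They consider a locally Lipschitz terminal reward, a deterministic coefficient $\nu$ and no regular control, and they assume that a supersolution exists. They also treat some degenerate models by means of an infimum of BSDEs, a direction that is not pursued here.} of the form
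\begin{equation}\label{problem}
I=\sup_{u=(\alpha,\beta)}\E\left[\int_0^T f(t,X^u,\alpha_t)dt+\int_0^T g(t,X^u,\alpha_t)d\beta_t+h(X^u)\right],
\end{equation}
where $\beta$ is continuous with nondecreasing components and
\begin{equation}\label{dyn}
dX^u_t=\mu(t,X^u,\alpha_t)dt+\nu(t,X^u,\alpha_t)d\beta_t+\sigma(t,X^u)dW_t,\quad X^u_0=\bar x\in\R^d.
\end{equation}
Their Theorem 2.2 asserts that if the rewards are upper semicontinuous and $I$ is finite, then $I$ is the initial value $Y_0$ of the minimal supersolution of a BSDE
\begin{equation}\label{intro}
Y_t=h(X)+\int_t^T p(s,X,Z_s)ds-\int_t^T Z_sdW_s,\qquad q(t,X,Z_t)\in\R^l_-,
\end{equation}
with an uncontrolled forward process $X$. The proof appeals to a density argument, and in this generality the assertion is false; see Example \ref{ex}. The BSDE does not see null sets of the law of $X$, whereas a singular control can profit from them. It is known from Heinricher and Mizel \cite{HM} that singular and absolutely continuous controls can lead to different values.

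Our main result shows that a single null set accounts for the whole discrepancy. For Borel rewards with a polynomial lower bound, we prove that
\[
Y_0=\min_N I_N,
\]
where $N$ runs through the null sets of $X$ and $I_N$ is the value over the controls that avoid $N$. So $Y_0=I$ if and only if no null set is needed to approach the optimal value. For weak controls, this requires no semicontinuity, no upper bound on the rewards and no a priori existence of a supersolution. For strong controls, we assume lower semicontinuity in the regular control.

We then show that $Y_0=I$ if the rewards are {\it lower} semicontinuous and $\nu$ is continuous in time. This covers, for instance, dividend problems stopped at ruin, which lie outside the assumptions of both \cite{BCH} and \cite{EMP}.

Our last results compute $I$ also in cases where it exceeds $Y_0$. They concern rewards whose irregular parts are bounded Borel functions $F(t,X_t,\alpha_t)$ and $H(X_T)$, in models where the state can be pushed in an open cone of directions (Assumption \ref{cone}). There, $I$ is obtained from a face-lift of $H$ defined by a supremum, while $Y_0$ corresponds to the same face-lift with an essential supremum. This yields a necessary and sufficient condition on $H$ for the identity $Y_0=I$ to hold in all these models.

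Throughout, we keep the structural conditions of \cite{BCH}: $\sigma$ is uncontrolled and the controls act in its range. The penalization of \eqref{intro} and its link with bounded changes of measure are classical for square-integrable data; see \cite{CKS,Peng,BPT}. The exceptional set is constructed by pathwise stochastic integration in the tradition of \cite{Bic,Kar}, with time averages as in \cite{Nutz}. Face-lifts go back to \cite{BCS}. They were derived probabilistically in \cite{BEM} for lower semicontinuous terminal functions and bounded constraint sets.

Section \ref{sec:results} contains the setting and the statements, and Section \ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

Fix $T>0$ and a nonempty compact subset $A$ of a Euclidean space. Let $C^d$ be the space of continuous paths $x\colon[0,T]\to\R^d$, and write $\|x\|_t=\sup_{s\le t}|x_s|$ and $\|x\|=\|x\|_T$. A function of $(t,x)\in[0,T]\times C^d$, and possibly of further variables, is called {\it predictable} if it is Borel and depends on $x$ only through $x_{\cdot\wedge t}$. A set is predictable if its indicator is. We regard $g$ and $z$ as row vectors and put $|b|=\sum_i|b_i|$ for $b\in\R^l$. The following is in force in the whole paper.

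\begin{assumption}\label{ass}\rm $\mbox{}$
\begin{enumerate}
\item[(i)] $\mu=\eta+\sigma\tilde\mu$ and $\nu=\sigma\tilde\nu$ for predictable functions $\eta(t,x)\in\R^d$, $\sigma(t,x)\in\R^{d\times n}$, $\tilde\mu(t,x,a)\in\R^n$ and $\tilde\nu(t,x,a)\in\R^{n\times l}$. The last two are bounded and continuous in $a\in A$.
\item[(ii)] $\eta,\sigma,\mu,\nu$ are Lipschitz in $x$ with respect to $\|\cdot\|_t$, uniformly in $(t,a)$. Moreover, $\eta(\cdot,0)$ and $\sigma(\cdot,0)$ are square-integrable, and $\nu(\cdot,0,\cdot)$ is bounded.
\item[(iii)] $f(t,x,a)\in\R$ and $g(t,x,a)\in\R^l$ are predictable, $h\colon C^d\to\R$ is Borel, and there are $L,r\ge0$ such that
\[
f(t,x,a),\ g_i(t,x,a)\ge-L(1+\|x\|_t^r)\quad\mbox{and}\quad h(x)\ge-L(1+\|x\|^r).
\]
\end{enumerate}
\end{assumption}

In comparison with \cite{BCH}, we have dropped the semicontinuity of the rewards and the finiteness of the value. We have added the bound on $\nu(\cdot,0,\cdot)$ and the lower bounds in (iii), so that the integrals and expectations below make sense.

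A {\it control} $u$ consists of a filtered probability space satisfying the usual conditions, an $n$-dimensional Brownian motion $W$ on it, an $A$-valued predictable process $\alpha$, and a continuous adapted $\R^l$-valued process $\beta$ with nondecreasing components and $\beta_0=0$. Equation \eqref{dyn} then has a pathwise unique solution $X^u$. We denote by $\cW$ the class of all controls satisfying
\begin{equation}\label{adm}
\E\Big[\|X^u\|^r+\int_0^T g^-(t,X^u,\alpha_t)d\beta_t\Big]<\infty
\end{equation}
and call them {\it weak controls}. For $u\in\cW$, let $\Lambda^u$ be the random variable inside the expectation in \eqref{problem}, and put $J(u)=\E\Lambda^u\in(-\infty,\infty]$. For a subclass $\mathcal B$ of $\cW$ we write $I(\mathcal B)=\sup_{u\in\mathcal B}J(u)$.

Now fix one Brownian motion $W$ on a space $(\Omega,\cF,\p)$, with augmented filtration $\F=(\cF_t)$. We use three subclasses of $\cW$:
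\begin{itemize}
\item $\cA$ consists of the {\it strong} controls, which are defined on $(\Omega,\F,\p,W)$. We set $I=I(\cA)$.
\item $\cW_b$ consists of the controls with $\beta_t=\int_0^tb_sds$ for a bounded process $b$.
\item $\cA_s$ consists of the controls in $\cA\cap\cW_b$ for which $(\alpha,b)$ takes finitely many values and is constant on the intervals $(t_i,t_{i+1}]$ of a deterministic partition.
\end{itemize}
In \cite{BCH}, controls satisfy $\beta_T\in L^2$. Adding this requirement changes none of our statements, since by Lemma \ref{trunc}, the values $I(\cA)$ and $I(\cW)$ are approached by controls with bounded $\beta_T$.

Let $X$ be the solution on $(\Omega,\F,\p)$ of
\begin{equation}\label{X}
dX_t=\eta(t,X)dt+\sigma(t,X)dW_t,\quad X_0=\bar x.
\end{equation}
With $\tilde\nu_i$ the $i$-th column of $\tilde\nu$, set
\[
p(t,x,z)=\sup_{a\in A}\{f(t,x,a)+z\tilde\mu(t,x,a)\},\qquad
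q_i(t,x,z)=\sup_{a\in A}\{g_i(t,x,a)+z\tilde\nu_i(t,x,a)\}.
\]
A {\it supersolution} is a triplet $(Y,Z,K)$ such that $q(t,X,Z_t)\in\R^l_-$ holds $dt\otimes d\p$-a.e.\ and
\begin{equation}\label{bsde}
Y_t=h(X)+\int_t^Tp(s,X,Z_s)ds+K_T-K_t-\int_t^TZ_sdW_s,\quad 0\le t\le T.
\end{equation}
Here $Y$ and $K$ are real, RCLL and $\F$-adapted, $\sup_tY_t^-\in L^2$, $K$ is nondecreasing with $K_0=0$, and $Z$ is predictable with $\int_0^T(|Z_t|^2+|p(t,X,Z_t)|)dt<\infty$ a.s. The supersolution is {\it minimal} if $Y\le Y'$ for every supersolution $(Y',Z',K')$. It is {\it square-integrable} if $\E[\sup_tY_t^2+\int_0^T|Z_t|^2dt+K_T^2]<\infty$, as is required in \cite{BCH}.

\begin{example}\label{ex}\rm
Let $d=n=1$, $\bar x=0$, $\sigma=1$ and $\eta=\tilde\mu=f=0$. Each of the following problems satisfies Assumption 2.1 of \cite{BCH} and has a square-integrable supersolution with $Y_0=0<I$.

(a) Let $l=2$, $\nu=(1,-1)$, $g=0$ and $h(x)=1_{\{x_T=y\}}$. Then $(0,0,0)$ is a supersolution. The drift $(y-X^u_t)/(T-t)$ of the Brownian bridge to $y$ has an $L^2$-norm of order $(T-t)^{-1/2}$. So the bridge is generated by a control with $\beta_T\in L^2$, and $I=1$.

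(b) Let $l=1$, $\nu=1$, $g=1_{\{x_t=0\}}$ and $h=0$. Then $Y=K=0$ and $Z_t=-1_{\{W_t=0\}}$ form a supersolution. At the last zero $t$ of $X^u$ one has $\beta_t=-W_t$. Hence $\int_0^Tg\,d\beta\le\max_t(-W_t)$, with equality for reflection at $0$. So $I=\sqrt{2T/\pi}$.

(c) Let $T=l=1$, $g=0$, $h(x)=\arctan x_T$, and let $\nu(t)$ be the indicator of the Cantor set. Large multiples of the Cantor function show that $I=\pi/2$. The martingale $\E[\arctan W_T\mid\cF_t]$, with its integrand set to $0$ on the Cantor set, gives a supersolution.
\end{example}

A probability measure on $C^1$ charges $\{x_T=y\}$ for at most countably many $y$. By (a), there is therefore no formula for $I$ that is valid for all upper semicontinuous $h$ and depends on $h$ only up to the null sets of a fixed probability measure.

We call a predictable set $N\subseteq[0,T]\times C^d$ {\it negligible} if
\[
\int_0^T1_N(t,X)dt=0\quad\mbox{and}\quad(T,X)\notin N\quad\mbox{a.s.},
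\]
and we say that a control $u$ {\it avoids} $N$ if
\[
\int_0^T1_N(t,X^u)d|\beta_t|=0\quad\mbox{and}\quad(T,X^u)\notin N\quad\mbox{a.s.}
\]
Let $\cW_N$ and $\cA_N$ be the classes of weak and strong controls that avoid $N$. Restricting the problem to them amounts to setting $g$ and $h$ equal to $-\infty$ on null sets, which leaves the BSDE unchanged.

This is our main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[{\rm(i)}] A supersolution exists if and only if $I(\cW_b)<\infty$. In this case there is a minimal supersolution $(Y,Z,K)$, and it is square-integrable as soon as some supersolution is. Otherwise we put $Y_0=\infty$.
\item[{\rm(ii)}] One has $Y_0=I(\cW_b)=\min_NI(\cW_N)$, where the minimum is over all negligible sets.
\item[{\rm(iii)}] If $f$ and $g$ are lower semicontinuous in $a$, then also $Y_0=I(\cA_s)=\min_NI(\cA_N)$.
\end{enumerate}
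In particular, $Y_0=I(\cW)$ if and only if $I(\cW_N)=I(\cW)$ for all negligible $N$. Under the condition in {\rm(iii)}, $Y_0=I$ if and only if $I(\cA_N)=I$ for all negligible $N$.
\end{theorem}

The minimizing set cannot be found by simply excluding all controls whose state has a law singular to that of $X$. Take $T=1$, $X^u=W+\beta$ and $\beta^s_t=\sqrt{(t-s)^+}$ for $s\in(0,1)$. By the Cameron--Martin theorem, the law of each $W+\beta^s$ is singular to Wiener measure. But the average of these laws over $s$ is absolutely continuous, as was shown by Davis and Monroe \cite{DaMo}. So every negligible set is avoided by $\beta^s$ for almost all $s$.

The next theorem gives conditions under which no set has to be forbidden.

\begin{theorem}\label{lsc}
Suppose that $\nu$ is continuous in $t$, $f$ is lower semicontinuous in $(x,a)$, $g$ is lower semicontinuous in $(t,x,a)$ and $h$ is lower semicontinuous. Then $Y_0=I(\cA_s)=I=I(\cW)$.
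\end{theorem}

By Example \ref{ex}, none of the conditions on $h$, $g$ and $\nu$ can be omitted. The theorem applies to dividends paid until ruin, where $d=n=l=1$, $\nu=-1$, $\sigma$ is bounded away from $0$ and $g(t,x)=1_{\{\min_{s\le t}x_s>0\}}$.

We finally turn to rewards that are irregular in the current state.

\begin{assumption}\label{cone}\rm
There is a constant $\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $\eta(\cdot,0)$ and $\sigma(\cdot,0)$ are bounded, and $\nu$ is continuous in $t$.
\item[(ii)] There are $a_0\in A$, a nonempty open cone $\Gamma\subseteq\R^d$ and a predictable function $b\colon[0,T]\times C^d\times\Gamma\to\R^l_+$ such that
\[
\nu(t,x,a_0)b(t,x,v)=v,\quad|b(t,x,v)|\le\kappa|v|,\quad g(t,x,a_0)b(t,x,v)\ge-\kappa|v|.
\]
\item[(iii)] $g$ is lower semicontinuous in $(t,x,a)$, and
\[
f(t,x,a)=f_0(t,x,a)+F(t,x_t,a),\qquad h(x)=h_0(x)+H(x_T).
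\]
Here $f_0$ is lower semicontinuous in $(x,a)$, $h_0$ is $\kappa$-Lipschitz, $F$ and $H$ are bounded Borel functions, and $F$ is continuous in $a$.
\end{enumerate}
\end{assumption}

Condition (ii) holds, for example, if $\nu$ is a constant matrix of rank $d$ and $g$ is bounded below. So it allows for one-sided control. Define the two face-lifts
\[
H^\sharp(y)=\sup_{v\in\Gamma}\{H(y+v)-2\kappa|v|\},\qquad
H^\flat(y)=\esssup_{v\in\Gamma}\{H(y+v)-2\kappa|v|\},
\]
where the essential supremum refers to Lebesgue measure. We write $Y_0[\phi]$, $J_\phi$ and $I_\phi$ for the quantities obtained when $H$ is replaced by a bounded Borel function $\phi$.

\begin{theorem}\label{facelift}
Under Assumption \ref{cone}, $H^\sharp$ and $H^\flat$ are bounded and lower semicontinuous, and
\[
I=I(\cW)=Y_0[H^\sharp],\qquad Y_0=Y_0[H^\flat].
\]
\end{theorem}

In particular, the running reward $F$ never causes a gap by itself. For the terminal reward, we obtain an exact criterion.

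\begin{corollary}\label{criterion}
Let $H\colon\R^d\to\R$ be bounded and Borel. Then $Y_0=I$ holds in every problem that satisfies Assumptions \ref{ass} and \ref{cone} with this $H$ if and only if
\begin{equation}\label{esslim}
H(y)\le\lim_{\varepsilon\downarrow0}\ \esssup_{|y'-y|<\varepsilon}H(y')\quad\mbox{for all }y\in\R^d.
\end{equation}
\end{corollary}

For the indicator of a set $E$, condition \eqref{esslim} says that every ball centered in $E$ meets $E$ in a set of positive Lebesgue measure.

\section{Proofs}\label{sec:proofs}

The letter $c$ denotes constants that may change from line to line. Let $\cW^R$ be the class of controls with $|\beta_T|\le R$. We first deal with the approximation of controls.

\begin{lemma}\label{stab}
Let $\gamma\ge2$, $u\in\cW^R$, and let $\Xi$ and $\Delta$ be continuous adapted processes with $\Delta_0=0$ and
\begin{equation}\label{pert}
\Xi_t=\bar x+\int_0^t\mu(s,\Xi,\alpha_s)ds+\int_0^t\nu(s,\Xi,\alpha_s)d\beta_s+\int_0^t\sigma(s,\Xi)dW_s+\Delta_t.
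\end{equation}
Then $\E\|\Xi-X^u\|^\gamma\le c\,\E\|\Delta\|^\gamma$ and $\E\|X^u\|^\gamma\le c$, where $c$ depends on $u$ only through $R$. In particular, $\cW^R\subseteq\cW$.
\end{lemma}

\begin{proof}
Put $D_t=\|\Xi-X^u\|_t$ and $M=\int(\sigma(s,\Xi)-\sigma(s,X^u))dW_s$. Then
\[
D_t\le\|\Delta\|+\|M\|_t+c\int_0^tD_s\,d(s+|\beta_s|).
\]
The integrator is continuous and has mass at most $T+R$. So Gronwall's lemma, applied path by path, gives $D_t\le c(\|\Delta\|+\|M\|_t)$. After stopping $D$ at a finite level, the Burkholder--Davis--Gundy inequality yields $\E D_t^\gamma\le c\,\E\|\Delta\|^\gamma+c\int_0^t\E D_s^\gamma ds$. A second application of Gronwall's lemma proves the first bound. The second one follows by taking $\Xi\equiv\bar x$.
\end{proof}

If $\beta$ is constant after a stopping time $\tau$, the usual moment estimate for Lipschitz SDEs gives
\begin{equation}\label{cond}
\E[\|X^u\|^r\mid\cF_\tau]\le c(1+\|X^u\|_\tau^r).
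\end{equation}

\begin{lemma}\label{trunc}
Let $u\in\cW$, $\tau_R=\inf\{t:|\beta_t|\ge R\}\wedge T$ and $u^R=(\alpha,\beta_{\cdot\wedge\tau_R})$. Then $\liminf_{R\to\infty}J(u^R)\ge J(u)$.
\end{lemma}

\begin{proof}
The two states agree up to $\tau_R$, and $\Lambda^{u^R}=\Lambda^u$ outside $E_R=\{|\beta_T|\ge R\}\in\cF_{\tau_R}$. By \eqref{cond} and \eqref{adm},
\[
\E[(\Lambda^{u^R})^-1_{E_R}]\le c\,\E\Big[\Big(1+\|X^u\|^r+\int_0^Tg^-(t,X^u,\alpha_t)d\beta_t\Big)1_{E_R}\Big]\to0.
\]
Since $(\Lambda^u)^-$ is integrable, $\E[\Lambda^u1_{E_R^c}]\to J(u)$.
\end{proof}

\begin{lemma}\label{dense}
Under the hypotheses of Theorem \ref{lsc}, $I(\cW^R)=I(\cW^R\cap\cW_b)$.
\end{lemma}

\begin{proof}
Let $u\in\cW^R$. If $u^j\in\cW^R$ are defined on the same space, the variables $(\Lambda^{u^j})^-$ are bounded in $L^2$ by Lemma \ref{stab}. So by Fatou's lemma, $\liminf J(u^j)\ge J(u)$ follows from
\begin{equation}\label{fatou}
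\liminf\Lambda^{u^j}\ge\Lambda^u\quad\mbox{a.s.}
\end{equation}

The measure $\p(d\omega)(dt+d|\beta_t|)$ is finite on the predictable $\sigma$-field, which is generated by rectangles. So, almost everywhere for this measure, $\alpha$ is the limit of $A$-valued predictable processes $\alpha^j$ that are constant on the intervals of deterministic partitions. Apply Lemma \ref{stab} to $u^j=(\alpha^j,\beta)$ and $\Xi=X^u$. The error $\|\Delta\|$ is at most $c(1+\|X^u\|)$, and it tends to $0$ a.s.\ because $\mu$ and $\nu$ are continuous in $a$. Hence $\|X^{u^j}-X^u\|\to0$ a.s.\ along a subsequence. Lower semicontinuity and Fatou's lemma for $dt$ and $d\beta$ give \eqref{fatou}. We may therefore assume that $\alpha$ is constant on the intervals $(t_i,t_{i+1}]$ of a partition.

Now let $u^j=(\alpha,\beta^j)$ with $\beta^j_t=j\int_{(t-1/j)^+}^t\beta_sds$. Then $u^j\in\cW^R\cap\cW_b$ and $\beta^j\to\beta$ uniformly in $t$. The error in \eqref{pert} for $u^j$ and $\Xi=X^u$ is $\int\nu(s,X^u,\alpha_s)d(\beta-\beta^j)_s$. For fixed $\omega$, the integrand is a uniform limit of step functions. So the error tends to $0$ uniformly, and it is again at most $c(1+\|X^u\|)$. Thus $\|X^{u^j}-X^u\|\to0$ a.s.\ along a subsequence. For such $\omega$, the components of $d\beta^j\otimes\delta_{X^{u^j}}$ converge weakly to those of $d\beta\otimes\delta_{X^u}$ on each $[t_i,t_{i+1}]\times C^d$. They are carried by one compact set, on which $g(\cdot,\cdot,\alpha_{t_{i+1}})$ is lower semicontinuous and bounded below. By the portmanteau theorem,
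\[
\liminf\int_0^Tg(t,X^{u^j},\alpha_t)d\beta^j_t\ge\int_0^Tg(t,X^u,\alpha_t)d\beta_t.
\]
The terms with $f$ and $h$ are treated as before, and \eqref{fatou} follows.
\end{proof}

We now return to general Borel rewards and set up the penalized BSDEs. Two preparations are needed.

First, there are predictable functions $a_m\colon[0,T]\times C^d\to A$, $m\ge1$, and a predictable set $D_0$ containing $(t,X)$ $dt\otimes d\p$-a.e., such that for $(t,x)\in D_0$ and all $z$, the suprema defining $p$ and $q$ can be restricted to $\{a_m(t,x):m\ge1\}$. To see this, enumerate the rational open balls $B_m$ in the space where $\varphi=(f,g,\tilde\mu,\tilde\nu)$ takes its values. The measurable selection theorem \cite[III.44--45]{DM} gives a predictable $a_m$ with $\varphi(t,x,a_m(t,x))\in B_m$ for almost every $(t,x)$ such that $\varphi(t,x,A)$ meets $B_m$. Off a null set, these points are dense in $\varphi(t,x,A)$. If $f$ and $g$ are lower semicontinuous in $a$, we take instead a dense sequence of constants $a_m\in A$. In both cases, $p$ and $q$ are Borel on $D_0\times\R^n$.

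Second, let $\F^X$ be the usual augmentation of the filtration of $X$. The martingale problem for \eqref{X} has a unique solution. By the representation theorem \cite[III.4.29--31]{JS}, every $\F^X$-local martingale is therefore of the form
\begin{equation}\label{prp}
\mbox{const}+\int\zeta(t,X)\sigma(t,X)dW_t
\end{equation}
for a predictable function $\zeta$ with values in $\R^{1\times d}$.

Let $U_j=\{1,\dots,j\}\times\{0,\dots,j\}^l$. For $w=(m,b)\in U_j$, put
\[
\theta_t(w)=\tilde\mu+\tilde\nu b,\qquad\ell_t(w)=f+gb,\qquad\ell^j_t(w)=f\wedge j+\sum_i(g_i\wedge j)b_i,
\]
where all functions are evaluated at $(t,X,a_m(t,X))$. For a $U_j$-valued $\F$-predictable process $w$, define $\p^w$ by the density $\mathcal E(\int\theta_t(w_t)^\top dW_t)_T$, which has moments of all orders. Under $\p^w$, the process $W^w=W-\int\theta_t(w_t)dt$ is a Brownian motion, and $X$ is the state of a control in $\cW_b$ with reward $\int_0^T\ell_t(w_t)dt+h(X)$.

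The BSDE
\[
Y^j_t=h(X)\wedge j+\int_t^T\max_{w\in U_j}\{\ell^j_s(w)+Z^j_s\theta_s(w)\}ds-\int_t^TZ^j_sdW_s
\]
has a Lipschitz driver and square-integrable data. So it has a unique square-integrable solution, and $Y^j$ increases with $j$ by comparison; see \cite{EPQ}. Because of \eqref{prp}, the Picard iteration preserves $\F^X$-predictability. Hence $Y^j$ and $Z^j$ are $\F^X$-predictable, and the maximum is attained by an $\F^X$-predictable process $\hat w$. For every $U_j$-valued predictable $w$,
\begin{equation}\label{super}
Y^j+\int_0^\cdot\ell^j_s(w_s)ds\quad\mbox{is a $\p^w$-supermartingale, and a martingale if }w=\hat w.
\end{equation}
Taking $j=1$ and $w=(1,0)$ and using \eqref{cond}, we find a constant $c_0$ such that
\begin{equation}\label{lower}
Y^1_t\ge-c_0(1+\|X\|_t^r),\quad0\le t\le T.
\end{equation}

\begin{lemma}\label{pen}
One has $Y^j\le Y'$ for every supersolution $(Y',Z',K')$, and $Y^j_0\le I(\cW_b)$. If $f$ and $g$ are lower semicontinuous in $a$, then $Y^j_0\le I(\cA_s)$.
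\end{lemma}

\begin{proof}
The constraint gives $p(t,X,Z'_t)\ge\ell^j_t(\hat w_t)+Z'_t\theta_t(\hat w_t)$. So $Y'-Y^j-\int(Z'-Z^j)dW^{\hat w}$ is nonincreasing. Moreover, $Y'-Y^j$ is bounded below by a variable in $L^2(\p)\subseteq L^1(\p^{\hat w})$. It is therefore a $\p^{\hat w}$-supermartingale. Its terminal value is nonnegative, which proves the first claim. The second one follows from \eqref{super}, which gives
\begin{equation}\label{value}
Y^j_0=\E^{\hat w}\Big[\int_0^T\ell^j_t(\hat w_t)dt+h(X)\wedge j\Big].
\end{equation}

For the last claim, we pass to strong controls as in \cite[Lemmas 3.1 and 3.2]{BCH}. The $a_m$ are now constants. Choose $U_j$-valued processes of the form $w^k=\sum_i\phi^k_i(X_{\cdot\wedge t_i})1_{(t_i,t_{i+1}]}$, with Borel functions $\phi^k_i$ and partitions depending on $k$, such that $(dt\otimes d\p)(w^k\ne\hat w)\to0$. The densities and the rewards in \eqref{value}, formed with $w^k$ in place of $\hat w$, converge in $L^2(\p)$. So the expectations converge to $Y^j_0$. Under $\p^{w^k}$, the process $X$ solves \eqref{dyn} with the feedback given by the $\phi^k_i$. By induction over $i$, this equation has a pathwise unique strong solution. Solving it on $(\Omega,\F,\p,W)$ yields a control in $\cA_s$ with the same joint law of state and control.
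\end{proof}

\noindent{\bf Proof of Theorem \ref{main}}\\
Put $Y=\lim_jY^j$. If $Y_0=\infty$, then by Lemma \ref{pen} there is no supersolution. In Steps 1 and 2, we assume $Y_0<\infty$.

\medskip\noindent
{\it Step 1: the minimal supersolution.}
Fix a constant $w\in\bigcup_jU_j$. For large $j$, the processes in \eqref{super} form an increasing sequence of continuous $\p^w$-supermartingales with bounded initial values. The limit of such a sequence is a supermartingale with finite RCLL paths; see \cite[VI.18]{DM}. Here the limit is $Y+\int\ell_s(w)ds$. As $Y_T=h(X)$ is finite, $\ell(w)$ is a.s.\ integrable over $[0,T]$. So $Y$ is an RCLL semimartingale under $\p^w$, and hence under $\p$. It is adapted to $\F^X$. By Stricker's theorem \cite[Theorem II.4]{Pro} it is an $\F^X$-semimartingale, and \eqref{prp} gives
\[
Y=Y_0+\int Z\,dW-V,\qquad Z_t=z(t,X),\quad z=\zeta\sigma,
\]
for a predictable function $\zeta$ and an adapted RCLL process $V$ of finite variation. Since $\F$ is a Brownian filtration, $V$ is $\F$-predictable. By uniqueness of the Doob--Meyer decomposition under $\p^w$, the process $V-\int(\ell_s(w)+Z_s\theta_s(w))ds$ is nondecreasing. So the singular part of $dV$ is nonnegative, and the density $\dot V$ of its absolutely continuous part satisfies
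\[
\dot V_t\ge\ell_t(w)+Z_t\theta_t(w)\quad\mbox{for all }w\in\textstyle\bigcup_jU_j,\quad dt\otimes d\p\mbox{-a.e.}
\]
Sending one component of $b$ to infinity, we get $q(t,X,Z_t)\in\R^l_-$. Taking $b=0$, we get, with $w_0=(1,0)$,
\[
\dot V_t\ge p(t,X,Z_t)\ge\ell^1_t(w_0)+Z_t\theta_t(w_0).
\]
So $p(\cdot,X,Z)$ is a.s.\ integrable and $K=V-\int p(s,X,Z_s)ds$ is nondecreasing. In view of \eqref{lower}, $(Y,Z,K)$ is a supersolution. It is minimal by Lemma \ref{pen}.

If some supersolution is square-integrable, then $\sup_t|Y_t|\in L^2$. The process $\hat K=V-\int(\ell^1_s(w_0)+Z_s\theta_s(w_0))ds$ is nondecreasing and dominates $K$. Let $\tau\le T$ be a stopping time such that $\int_0^\tau|Z_t|^2dt$ is bounded, and let $\varrho^2$ be the expectation of this integral. The equation for $Y$ gives $\|\hat K_\tau\|_{L^2}\le c(1+\varrho)$, and It\^o's formula for $Y^2$ gives $\varrho^2\le c(1+\varrho+\|\hat K_\tau\|_{L^2})$. So $\varrho\le c$ uniformly in $\tau$, and $(Y,Z,K)$ is square-integrable.

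\medskip\noindent
{\it Step 2: the exceptional set.}
We construct a negligible set $N$ with $I(\cW_N)\le Y_0$. For $m,k\ge1$, define
\[
\zeta^m=\zeta1_{\{|\zeta|\le m\}},\qquad\zeta^{m,k}(t,x)=k\int_{(t-1/k)^+}^t\zeta^m(s,x)ds.
\]
Let $D$ be the set of all $(t,x)\in D_0$ such that $q(t,x,z(t,x))\in\R^l_-$ and $\lim_k\zeta^{m,k}(t,x)=\zeta^m(t,x)$ for every $m$. It is predictable. By Step 1 and Lebesgue's differentiation theorem, it contains $(t,X)$ $dt\otimes d\p$-a.e.

The function $\zeta^{m,k}$ is bounded by $m$ and Lipschitz in $t$. With $M_t(x)=x_t-\bar x-\int_0^t\eta(s,x)ds$, put
\[
\Phi^{m,k}_t(x)=\zeta^{m,k}(t,x)M_t(x)-\int_0^t\partial_s\zeta^{m,k}(s,x)M_s(x)ds.
\]
This is Borel in $x$ and continuous in $t$. Integration by parts shows that
\begin{equation}\label{parts}
\Phi^{m,k}(\Xi)=\int\zeta^{m,k}(s,\Xi)dM_s(\Xi)
\end{equation}
for every continuous semimartingale $\Xi$ on any filtered probability space. In particular, $\Phi^{m,k}(X)\to\int\zeta^m\sigma\,dW$ as $k\to\infty$, and $\int\zeta^m\sigma\,dW\to\int Z\,dW$ as $m\to\infty$, both uniformly in probability. By a diagonal argument, we can fix subsequences of $k$ and $m$ along which all these convergences hold uniformly a.s. From now on, limits are taken along these subsequences.

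Let $G$ be the Borel set of all $x\in C^d$ with the following three properties.
\begin{enumerate}
\item[(a)] $(t,x)\in D$ for a.e.\ $t$, and $\int_0^T(|z(t,x)|^2+|p(t,x,z(t,x))|)dt<\infty$.
\item[(b)] The limits $\Phi^m(x)=\lim_k\Phi^{m,k}(x)$ and $\Phi(x)=\lim_m\Phi^m(x)$ exist uniformly on $[0,T]$.
\item[(c)] The function $\Psi_t(x)=Y_0-\int_0^tp(s,x,z(s,x))ds+\Phi_t(x)$ satisfies $\Psi_T(x)\ge h(x)$ and $\Psi_t(x)\ge-c_0(1+\|x\|_t^r)$ for all $t$.
\end{enumerate}
The paths of $X$ a.s.\ have properties (a) and (b). Since $\Psi(X)=Y+K$, they also have property (c), by \eqref{lower}. Hence
\[
N=\{(t,x)\notin D:t<T\}\cup(\{T\}\times G^c)
\]
is negligible.

Let $u\in\cW_N$, and evaluate all functions along $X^u$ and $\alpha$. Almost surely, $X^u\in G$, and $(t,X^u)\in D$ outside a set of times that is null for both $dt$ and $d\beta$. Moreover, $dM(X^u)=\sigma(dW+\tilde\mu\,dt+\tilde\nu\,d\beta)$. So dominated convergence in \eqref{parts}, with $m$ fixed, gives
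\[
\Phi^m_t=\int_0^t1_{\{|\zeta|\le m\}}\,z\,(dW_s+\tilde\mu\,ds+\tilde\nu\,d\beta_s).
\]
On $D$ one has $z\tilde\nu_i\le-g_i$ for all $i$ and all $a\in A$. Therefore
\[
\Phi^m_t+\int_0^t1_{\{|\zeta|\le m\}}\,g\,d\beta_s\le\int_0^t1_{\{|\zeta|\le m\}}\,z\,(dW_s+\tilde\mu\,ds).
\]
Let $m\to\infty$. On the left we use (b) and monotone convergence for $g^+$ and $g^-$, the integral of the latter being finite. On the right we use $\int_0^T|z|^2ds<\infty$. No integrability of $z$ with respect to $d\beta$ is needed. Since $z\tilde\mu\le p-f$, the result is
\[
\Psi_t(X^u)+\int_0^tf\,ds+\int_0^tg\,d\beta_s\le Y_0+\int_0^tz\,dW_s,\quad0\le t\le T.
\]
By (c) and \eqref{adm}, the left side has an integrable lower bound that does not depend on $t$. So the local martingale on the right is a supermartingale. For $t=T$, the left side is at least $\Lambda^u$. Hence $J(u)\le Y_0$.

\medskip\noindent
{\it Step 3: conclusion.}
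For $u\in\cW_b$, Girsanov's theorem and uniqueness in law for \eqref{X} show that the laws of $X^u$ and $X$ are equivalent. As $d\beta\ll dt$, the control $u$ avoids every negligible set $N'$. So Lemma \ref{pen} gives
\[
Y_0\le I(\cW_b)\le I(\cW_{N'}),
\]
and under the condition in (iii) also $Y_0\le I(\cA_s)\le I(\cA_{N'})\le I(\cW_{N'})$. If $Y_0=\infty$, all these quantities are infinite. If $Y_0<\infty$, they are all equal to $Y_0$ for $N'=N$, by Step 2. This proves (ii) and (iii) and, together with Step 1, also (i).
\qed

\noindent{\bf Proof of Theorem \ref{lsc}}\\
Lemmas \ref{trunc} and \ref{dense} give $I(\cW)=I(\cW_b)$. So by Theorem \ref{main}, $Y_0=I(\cA_s)\le I\le I(\cW)=Y_0$.
\qed

In the next four lemmas, Assumption \ref{cone} is in force, and $e$ is a fixed unit vector in $\Gamma$. Every $v\in\Gamma$ equals $\sigma\tilde\nu b$ with $|\tilde\nu b|\le c|v|$, and $\Gamma$ contains a basis of $\R^d$. So $\sigma\sigma^\top$ is uniformly positive definite.

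For $S\subseteq\R^d$, define
\[
H_S(y)=(-\|H\|_\infty)\vee\sup\{H(y')-2\kappa|y'-y|:y'\in S,\ y'-y\in\Gamma\}.
\]
This function is bounded. Since $\Gamma$ is open, it is a supremum of lower semicontinuous functions and so is lower semicontinuous. Clearly $H^\sharp=H_{\R^d}$. Call $y$ a Lebesgue point if the averages of $|H-H(y)|$ over balls around $y$ tend to $0$ with the radius. The set $S_0$ of these points has full Lebesgue measure. As $\Gamma$ is open, $H^\flat=H_{S_0}$. As $\Gamma$ has positive density at the origin, $H^\flat\ge H$ on $S_0$.

\begin{lemma}\label{kry}
If $\phi$ is bounded and lower semicontinuous, then $Y_0[\phi]=I_\phi(\cW)$.
\end{lemma}

\begin{proof}
We use Krylov's estimate for semimartingales \cite{Kry}; see also \cite[Lemma 3.1]{GM}. Let $\Xi=\bar x+\int\varsigma\,dW+V$, where $V$ is continuous, adapted and of finite variation, $\varsigma\varsigma^\top\ge c_1^{-1}{\rm Id}$ and $\E[\int_0^T|\varsigma|^2dt+\int_0^T|dV|]\le c_1$. The estimate states that $\E\int_0^T\psi(t,\Xi_t)dt\le c\|\psi\|_{L^{d+1}}$ for all Borel $\psi\ge0$, where $c$ depends only on $d$, $T$ and $c_1$. By Lemma \ref{stab}, it applies to $X^u$ uniformly in $u\in\cW^R$.

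Let $F_\varepsilon$ be a mollification of $F(t,y,a)$ in $y$. It is bounded and continuous in $(y,a)$. The functions $\psi_\varepsilon=\sup_a|F_\varepsilon-F|$ are uniformly bounded, and they tend to $0$ a.e.\ by the differentiation theorem for functions with values in the separable Banach space $C(A)$. For every $M>0$,
\[
\sup_{u\in\cW^R}\E\int_0^T\psi_\varepsilon(t,X^u_t)dt\le c\|\psi_\varepsilon1_{\{|y|\le M\}}\|_{L^{d+1}}+c/M.
\]
So the left side tends to $0$ with $\varepsilon$. Lemma \ref{dense} applies when $F$ is replaced by $F_\varepsilon$, and letting $\varepsilon\to0$ gives $I_\phi(\cW^R)=I_\phi(\cW^R\cap\cW_b)$. It remains to use Lemma \ref{trunc} and Theorem \ref{main}(ii).
\end{proof}

The inequality $H\le H^\sharp$ can fail at some points, so the next lemma needs an argument.

\begin{lemma}\label{shift}
One has $I_H(\cW)\le I_{H^\sharp}(\cW)$.
\end{lemma}

\begin{proof}
By Lemma \ref{trunc}, it suffices to consider $u\in\cW^R$. For small $\delta>0$, let $\Xi^\delta$ solve \eqref{pert} with $\Delta_t=-(t-T+\delta)^+e$. It agrees with $X^u$ on $[0,T-\delta]$, and $\E\|\Xi^\delta-X^u\|^\gamma\le c\delta^\gamma$ for every $\gamma\ge2$. Inserting this bound into the two equations, we obtain
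\[
\E|X^u_T-\Xi^\delta_T-\delta e|\le c\delta\big(\sqrt\delta+\|\beta_T-\beta_{T-\delta}\|_{L^2}\big)=o(\delta).
\]
So with probability tending to one, $X^u_T-\Xi^\delta_T\in\Gamma$, and then
\[
H^\sharp(\Xi^\delta_T)\ge H(X^u_T)-2\kappa|X^u_T-\Xi^\delta_T|.
\]

The process $\vartheta_t=1_{\{t>T-\delta\}}\tilde\nu(t,\Xi^\delta,a_0)b(t,\Xi^\delta,e)$ is bounded uniformly in $\delta$, and $d\Delta_t=-\sigma(t,\Xi^\delta)\vartheta_tdt$. Under the measure with density $\mathcal E_\delta=\mathcal E(\int\vartheta^\top dW)_T$, the pair $(\alpha,\beta)$ and the Brownian motion $W-\int\vartheta\,dt$ form a control in $\cW^R$ with state $\Xi^\delta$. Let $\Lambda_\delta$ be its reward, computed with $H^\sharp$. By the above and the lower bounds on $f$ and $g$,
\[
\Lambda_\delta\ge\int_0^{T-\delta}f(t,X^u,\alpha_t)dt+\int_0^{T-\delta}g(t,X^u,\alpha_t)d\beta_t+h(X^u)-\varepsilon_\delta,
\]
where $\varepsilon_\delta\to0$ in probability. Moreover, $\Lambda_\delta^-$ and $\mathcal E_\delta$ are bounded in $L^4$, and $\mathcal E_\delta\to1$ in probability. Fatou's lemma gives $\liminf_{\delta\to0}\E[\mathcal E_\delta\Lambda_\delta]\ge J_H(u)$.
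\end{proof}

The following lemma iterates the freezing of coefficients used by Fournier and Printems \cite{FP}.

\begin{lemma}\label{gauss}
Let $u\in\cW^R$ be such that $\beta$ is constant on $[s,T]$ for some $s<T$, and put $\bar X^s=X^u_s+\int_s^T\sigma(t,X^u_{\cdot\wedge s})dW_t$. For every $\cF_s$-measurable random vector $U$, the laws of $(U,X^u_T)$ and $(U,\bar X^s)$ have total variation distance at most $c\sqrt{T-s}$, with $c$ independent of $u$, $s$ and $U$. Moreover, the law of $X_T$ is absolutely continuous.
\end{lemma}

\begin{proof}
Consider two Gaussian laws with means $m,m'$ and covariances $Q,Q'\ge\lambda\,{\rm Id}$. Differentiating the density along the segment between the parameters shows that their distance is at most $c(|m-m'|/\sqrt\lambda+|Q-Q'|/\lambda)$.

Let $\tau_k=2^{-k}(T-s)$ and $s_k=T-\tau_k$. Then $\E\sup_{t\ge s_k}|X^u_t-X^u_{s_k}|^2\le c\tau_k$. Given $\cF_{s_{k+1}}$, both $\bar X^{s_k}$ and $\bar X^{s_{k+1}}$ are Gaussian with covariance at least $c^{-1}\tau_k{\rm Id}$. Their conditional means differ by
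\[
\int_{s_k}^{s_{k+1}}\mu(t,X^u,\alpha_t)dt+\int_{s_k}^{s_{k+1}}\big(\sigma(t,X^u)-\sigma(t,X^u_{\cdot\wedge s_k})\big)dW_t,
\]
which is at most $c\tau_k$ in $L^1$. Their conditional covariances differ by at most $c\tau_k^{3/2}$ in $L^1$. So the laws of $(U,\bar X^{s_k})$ and $(U,\bar X^{s_{k+1}})$ have distance at most $c\sqrt{\tau_k}$. Since $\bar X^{s_k}\to X^u_T$ in $L^2$, summation over $k$ proves the first claim.

For a control with $\beta=0$, it follows that the law of $X^u_T$ is a limit in total variation of absolutely continuous laws. This law is equivalent to that of $X_T$.
\end{proof}

\begin{lemma}\label{steer}
For every $S\subseteq\R^d$, one has $Y_0[H_S]\le I_H(\cA)$. If $S\subseteq S_0$, then $Y_0[H_S]\le I_H(\cW_b)$.
\end{lemma}

\begin{proof}
By the Lindel\"of property, $H_S$ is the increasing limit of a sequence of functions $H_{S'}$ with finite $S'\subseteq S$. In view of Theorem \ref{main}(iii) and monotone convergence, it is enough to bound $J_{H_S}(u)$ for finite $S$ and $u\in\cA_s$.

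Choose $\varepsilon\in(0,1)$ such that $\Gamma$ contains the closed ball of radius $\varepsilon$ around $e$. For $0<\delta<T\wedge1$, let $t_k=T-8^{-k}\delta$, $k\ge0$. Put $\rho=\delta^{1/4}$ for the first claim and $\rho=0$ for the second. Let
\[
\xi=X^u_{t_0}+\rho e/2\quad\mbox{and}\quad B=\{H_S(\xi)>-\|H\|_\infty\}.
\]
On $B$, choose an $\cF_{t_0}$-measurable target $y\in S$ such that
\[
v_0:=y-\xi\in\Gamma\quad\mbox{and}\quad H_S(\xi)=H(y)-2\kappa|v_0|.
\]
Outside $B$, put $y=v_0=0$. In both cases, $|v_0|\le\|H\|_\infty/\kappa$.

We define a control $u^\delta$ with state $X^\delta$. It equals $u$ up to $t_0$ and uses $\alpha=a_0$ afterwards. To {\it push by} an $\cF_{t_k}$-measurable $v\in\Gamma$ on $(t_k,t_{k+1}]$ means to take $d\beta_t=b(t,X^\delta,v)dt/(t_{k+1}-t_k)$ there. This adds the constant drift $v/(t_{k+1}-t_k)$, so the equation remains Lipschitz and the control is strong. After $t_0$, $\beta$ moves only through such pushes. Write
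\[
\chi_k=\int_{t_{k-1}}^{t_k}\mu(t,X^\delta,a_0)dt+\int_{t_{k-1}}^{t_k}\sigma(t,X^\delta)dW_t,\quad k\ge1.
\]
Outside $B$, we do not push. On $B$, we push by $v_0$ on $(t_0,t_1]$. If $\rho=0$, this is the only push. If $\rho>0$, we go on to push by $v_k=2^{-k-1}\rho e-\chi_k$ on $(t_k,t_{k+1}]$, $k=1,2,\dots$, as long as
\begin{equation}\label{test}
|\chi_k|\le\varepsilon2^{-k-1}\rho,
\end{equation}
and we stop for good at the first violation. Condition \eqref{test} ensures that $v_k\in\Gamma$ and $|v_k|\le2^{-k}\rho$. The pushes therefore have total length at most $|v_0|+\rho$. So $\beta$ extends continuously to $T$, and $u^\delta\in\cA\cap\cW^R$ with $R$ independent of $\delta$. By Lemma \ref{stab}, $\E|\chi_k|^2\le c8^{-k}\delta$. If $\rho=0$, then $u^\delta\in\cW_b$.

We claim that
\begin{equation}\label{hit}
\E[1_B|H(X^\delta_T)-H(y)|]\to0\quad\mbox{as }\delta\to0.
\end{equation}
Let first $\rho>0$. By induction, $X^\delta_{t_k}=y-2^{-k}\rho e+\chi_k$ on $B$ up to the first violation of \eqref{test}. If there is no violation, then $X^\delta_T=y$. The probability of a violation is at most $c\sum_k8^{-k}4^k\delta/\rho^2\le c\sqrt\delta$, which proves \eqref{hit}.

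Now let $\rho=0$, and let $\bar X=\bar X^{t_1}$ be the variable of Lemma \ref{gauss} for $u^\delta$. On $B$ one has $X^\delta_{t_1}=y+\chi_1$, so $\E[1_B|\bar X-y|^2]\le c\delta$. The conditional density of $\bar X$ given $\cF_{t_1}$ is bounded by $c\delta^{-d/2}$. Hence, for every $M>0$,
\[
\E[1_B|H(\bar X)-H(y)|]\le\frac c{M^2}+c\delta^{-d/2}\sum_{y'\in S}\int_{|v|\le M\sqrt\delta}|H(y'+v)-H(y')|dv.
\]
The last term tends to $0$ because $S$ is a finite set of Lebesgue points. Lemma \ref{gauss} with $U=(1_B,y)$ now gives \eqref{hit}.

Finally, we compare the rewards, writing $o(1)$ for terms that tend to $0$ in $L^1$. The running rewards of $u^\delta$ after $t_0$ add up to at least $-\kappa|v_0|-o(1)$. Also $\|X^\delta-X^u\|\le|v_0|+o(1)$, so $h_0(X^\delta)\ge h_0(X^u)-\kappa|v_0|-o(1)$. Outside $B$, one has $H(X^\delta_T)\ge H_S(\xi)$. Together with \eqref{hit}, this yields, with $(\alpha,\beta)$ the components of $u$,
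\[
J_H(u^\delta)\ge\E\Big[\int_0^{t_0}f(t,X^u,\alpha_t)dt+\int_0^{t_0}g(t,X^u,\alpha_t)d\beta_t+h_0(X^u)+H_S(\xi)\Big]-o(1).
\]
Since $\xi\to X^u_T$ a.s.\ and $H_S$ is lower semicontinuous, Fatou's lemma gives $\liminf_{\delta\to0}J_H(u^\delta)\ge J_{H_S}(u)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{facelift}}\\
We have seen that $H^\sharp=H_{\R^d}$ and $H^\flat=H_{S_0}$ are bounded and lower semicontinuous. Lemmas \ref{shift}, \ref{kry} and \ref{steer} give
\[
I_H(\cW)\le I_{H^\sharp}(\cW)=Y_0[H^\sharp]\le I_H(\cA)\le I_H(\cW).
\]
By Lemma \ref{steer} and Theorem \ref{main}(ii), $Y_0[H^\flat]\le I_H(\cW_b)=Y_0$. Conversely, $H\le H^\flat$ a.e., and for $u\in\cW_b$, the law of $X^u_T$ is equivalent to that of $X_T$, which is absolutely continuous by Lemma \ref{gauss}. So $Y_0=I_H(\cW_b)\le I_{H^\flat}(\cW_b)=Y_0[H^\flat]$.
\qed

\noindent{\bf Proof of Corollary \ref{criterion}}\\
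If \eqref{esslim} holds, then $H^\sharp=H^\flat$ because $\Gamma$ is open, and Theorem \ref{facelift} gives $Y_0=I$.

If it fails, there are $y\in\R^d$ and $\varepsilon>0$ such that $H\le H(y)-\varepsilon$ a.e.\ on the ball of radius $\varepsilon$ around $y$. Take $n=d$, $l=2d$, $\sigma={\rm Id}$, $\nu=({\rm Id},-{\rm Id})$, let $\eta,\tilde\mu,f,g$ vanish, and put
\[
h_0(x)=-(1+2\|H\|_\infty/\varepsilon)|x_T-y|.
\]
Both assumptions hold, with $\Gamma=\R^d$ and $\kappa$ large. One has $h(X)\le H(y)-\varepsilon$ a.s., so $Y_0=I(\cW_b)\le H(y)-\varepsilon$. The Brownian bridge to $y$, as in Example \ref{ex}(a), gives $I\ge H(y)$.
\qed

\begin{thebibliography}{99}

\bibitem{BC67} J.A. Bather and H. Chernoff (1967). Sequential decisions in the control of a spaceship. Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability 3, 181--207.

\bibitem{Bic} K. Bichteler (1981). Stochastic integration and $L^p$-theory of semimartingales. Ann. Probab. 9(1), 49--89.

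\bibitem{BCH} B. Bouchard, P. Cheridito and Y. Hu (2018). BSDE formulation of combined regular and singular stochastic control problems. Preprint arXiv:1801.03336.

\bibitem{BEM} B. Bouchard, R. Elie and L. Moreau (2018). Regularity of BSDEs with a convex constraint on the gains-process. Bernoulli 24(3), 1613--1635.

\bibitem{BPT} B. Bouchard, D. Possama\"i and X. Tan (2016). A general Doob--Meyer--Mertens decomposition for $g$-supermartingale systems. Electron. J. Probab. 21.

\bibitem{BCS} M. Broadie, J. Cvitani\'c and H.M. Soner (1998). Optimal replication of contingent claims under portfolio constraints. Rev. Financial Studies 11(1), 59--79.

\bibitem{CKS} J. Cvitani\'c, I. Karatzas and H.M. Soner (1998). Backward stochastic differential equations with constraints on the gains-process. Ann. Probab. 26(4), 1522--1551.

\bibitem{DaMo} B. Davis and I. Monroe (1984). Randomly started signals with white noise. Ann. Probab. 12(3), 922--925.

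\bibitem{DM} C. Dellacherie and P.-A. Meyer (1978, 1982). Probabilities and Potential, Volumes A and B. North-Holland.

\bibitem{EMP} R. Elie, L. Moreau and D. Possama\"i (2018). On a class of path-dependent singular stochastic control problems. SIAM J. Control Optim. 56(5), 3260--3295.

\bibitem{EPQ} N. El Karoui, S. Peng and M.C. Quenez (1997). Backward stochastic differential equations in finance. Math. Finance 7(1), 1--71.

\bibitem{FS} W. Fleming and H.M. Soner (1993). Controlled Markov Processes and Viscosity Solutions. Springer-Verlag.

\bibitem{FP} N. Fournier and J. Printems (2010). Absolute continuity for some one-dimensional processes. Bernoulli 16(2), 343--360.

\bibitem{GM} I. Gy\"ongy and T. Mart\'inez (2001). On stochastic differential equations with locally unbounded drift. Czechoslovak Math. J. 51(4), 763--783.

\bibitem{HM} A.C. Heinricher and V.J. Mizel (1986). A stochastic control problem with different value functions for singular and absolutely continuous control. Proc. 25th IEEE Conference on Decision and Control, 134--139.

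\bibitem{JS} J. Jacod and A.N. Shiryaev (2003). Limit Theorems for Stochastic Processes. Second edition. Springer-Verlag.

\bibitem{Kar} R.L. Karandikar (1995). On pathwise stochastic integration. Stochastic Process. Appl. 57(1), 11--18.

\bibitem{Kry} N.V. Krylov (1987). On estimates of the maximum of a solution of a parabolic equation and estimates of the distribution of a semimartingale. Math. USSR-Sb. 58(1), 207--221.

\bibitem{Nutz} M. Nutz (2012). Pathwise construction of stochastic integrals. Electron. Commun. Probab. 17.

\bibitem{Peng} S. Peng (1999). Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type. Probab. Theory Related Fields 113(4), 473--499.

\bibitem{Pro} P. Protter (2004). Stochastic Integration and Differential Equations. Second edition. Springer-Verlag.

\end{thebibliography}

\end{document}
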